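\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{de}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{ex}[lem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\WD}{\mathrm{WD}}

\title{Uniqueness of the Multi-Class Unhinged Loss without Convexity:\\ A Complexity Dichotomy for Symmetric Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric loss functions are robust to uniform label noise, and convex loss functions are easy to minimize. Lemire Paquin, Chaib-Draa and Gigu\`ere proved that, under monotonicity and invariance to permutations, the multi-class unhinged loss is the only non-trivial loss with both properties. We show that this uniqueness survives when convexity is replaced by efficient minimization itself. For every locally Lipschitz symmetric loss and every number of classes, minimizing the empirical risk of norm-bounded linear classifiers takes polynomial time if the loss is a polynomial of degree at most two on the attainable scores. In every other case it is NP-hard under randomized reductions. Under monotonicity and invariance to permutations, the unhinged loss is the only non-trivial loss that stays on the easy side for all norm bounds. Assuming the randomized exponential time hypothesis, the optimal decrease in risk for a hard loss cannot even be estimated within a constant factor. We also prove, with no complexity assumption, that every continuous non-quadratic symmetric loss can have arbitrarily many poor local minima. The results apply to the MAE, to SGCE and to $\alpha$-MAE for every $\alpha>0$.
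\end{abstract}

\section{Introduction}

Large training sets usually contain incorrect labels, and one way to limit their effect is through the choice of the loss function. A loss $L(z,y)$, with score vector $z\in\R^C$ and label $y$, is \emph{symmetric} when $\sum_kL(z,k)$ does not depend on $z$. Uniform label noise then changes the risk only by an increasing affine map, so that its minimizers are preserved \citep{Ghosh2015,Ghosh2017}. The main theorem of \citet{LCG} states that a convex, non-trivial, non-increasing symmetric loss that is invariant to permutations must be, up to a positive factor and an additive constant, the \emph{multi-class unhinged loss}
\[
L_0(z,y)=-z_y+\frac1C\sum_{k=1}^Cz_k .
\]
Convexity is wanted because it makes training tractable, but it is not necessary for tractability. Their theorem therefore leaves room for a non-linear symmetric loss that can be minimized efficiently. Such a loss would be useful, since the unhinged loss may classify poorly even on clean separable data \citep{LS22}.

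This work determines which symmetric losses can be minimized efficiently over linear classifiers. Our contributions are as follows:
\begin{enumerate}
\item[i)] We prove a dichotomy for all locally Lipschitz symmetric losses (section \ref{sec:complexity}):
\begin{enumerate}
\item[a)] Norm-constrained risk minimization is solvable in polynomial time for quadratic losses and is NP-hard for all the others. With weight decay, every globally Lipschitz loss that is not affine is NP-hard.
\item[b)] Under the structural assumptions of \citet{LCG}, every loss other than the unhinged is NP-hard to minimize once the norm bound is large enough.
\item[c)] Under the randomized exponential time hypothesis, the hard losses admit no constant-factor approximation of the optimal decrease in risk.
\end{enumerate}
\item[ii)] We show that every continuous non-quadratic symmetric loss can have $2^{\Omega(\sqrt d)}$ separated, poor local minima in dimension $d$. This gives an unconditional uniqueness theorem that contains the convex one (section \ref{sec:landscape}).
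\item[iii)] We apply these results to the losses obtained by symmetrization (section \ref{sec:examples}).
\end{enumerate}
All proofs are in Appendix \ref{sec:proofs}.

\section{Related work}

The symmetry condition was studied by \citet{Ghosh2015} for two classes and by \citet{Ghosh2017} for several classes. \citet{vR15} introduced the binary unhinged loss and showed that it is the only convex symmetric binary loss. Its multi-class version appears in \citet{Shoham} and \citet{Zhou}, and \citet{LCG} proved the corresponding uniqueness theorem. These uniqueness proofs rest on the fact that a convex symmetric loss is also concave. They give no information about a loss that is not convex.

Hardness is known for several particular non-convex losses, among them the $0$--$1$ loss \citep{GR} and the ramp loss \citep{MI}. In regression, \citet{Yu} proved NP-hardness for bounded non-constant losses. Boundedness cannot be the criterion in our setting, where the scores are confined to a ball and the loss may be linear plus an arbitrarily small perturbation.

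The hardness result closest to ours is due to \citet{ZLWJ}. They consider binary linear classifiers with inputs and weights in the unit ball. For one clipped linear loss, which is symmetric, they show that accuracy $\varepsilon$ cannot be reached in time polynomial in $1/\varepsilon$ and the size of the data unless $\mathrm{RP}=\mathrm{NP}$. They also show that any fixed accuracy can be reached in polynomial time for every Lipschitz margin loss, so the dependence on $1/\varepsilon$ is the right question. We keep their computational model and classify all locally Lipschitz symmetric losses, for any number of classes and any radius. Concerning local minima, \citet{AHW} showed that a single neuron can have exponentially many of them when its loss is bounded. Our construction needs only that the symmetric loss is continuous and not quadratic.

Several of our tools are known. The encoding of the clique number by a cubic form comes from \citet{MS} and \citet{Nesterov}; see also \citet{HL}. \citet{PJ} studied the local maxima of the Motzkin--Straus program. Smoothing and differentiating a function of linear forms is the method of \citet{Leshno}, and Gaussian Hermite moments were used to connect neural networks with tensors by \citet{JSA} and \citet{GLM}. Lemma \ref{lem:lift} is an instance of the multiplicativity of tensor norms when one factor has non-negative entries \citep{ZCH}. The difficulty specific to our problem is that the loss is arbitrary, possibly non-smooth, and acts on $C$ scores at once. We handle it with a single cubic form that encodes the clique number for all losses simultaneously (Lemma \ref{lem:universal}).

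\section{Assumptions on loss functions and training problems}
\label{sec:assumptions}

The number of classes $C\ge2$ is fixed. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $B_r$ is the closed ball of radius $r$ around $0$ in $\R^C$. Regularity assumptions on $L$ refer to each function $L(\cdot,y):\R^C\to\R$. The first definition recalls the assumptions of \citet{LCG}.

\begin{de}
A loss is \emph{non-increasing} if increasing $z_y$ alone never increases $L(z,y)$. It is \emph{invariant to permutations} if its value is unchanged when one permutation of the classes is applied to both the coordinates of $z$ and the label. It is \emph{non-trivial} if some $L(\cdot,y)$ is not constant.
\end{de}

\begin{de}
A loss is \emph{quadratic on $B_r$} if each $L(\cdot,y)$ agrees on $B_r$ with a polynomial of degree at most two. In particular, affine losses are quadratic.
\end{de}

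A \emph{training set} $S$ is a finite non-empty list of pairs $(x,y)$ with $x\in\mathbb Q^d$ and $\|x\|\le1$. The empirical risk of $W\in\R^{C\times d}$ is
\[
L_S(W)=\frac1{|S|}\sum_{(x,y)\in S}L(Wx,y).
\]

\begin{de}
Fix $L$ and $r>0$. The problem $\ERM(L,r)$ is to compute $\min_{\|W\|\le r}L_S(W)$ within $\varepsilon$, given $S$ and the integer $1/\varepsilon$ in unary. The weight decay problem $\WD(L)$ is to compute $\min_W\{L_S(W)+\lambda\|W\|^2\}$ within $\varepsilon$, given in addition the integer $1/\lambda$ in unary.
\end{de}

Hardness refers to polynomial-time Turing reductions, which may use finitely many constants depending on $L$ and $r$. If a problem is NP-hard under randomized (bounded-error) reductions, a polynomial-time algorithm for it would give $\mathrm{NP}\subseteq\mathrm{BPP}$. Our reductions never evaluate $L$. When $L$ can be evaluated efficiently, finding a nearly optimal $W$ is at least as hard as the problems above.

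\section{The complexity of symmetric loss functions}
\label{sec:complexity}

\subsection{A dichotomy}

The classification requires neither monotonicity nor invariance to permutations.

\begin{thm}
\label{thm:dichotomy}
Let $L$ be a locally Lipschitz symmetric loss and let $r>0$.
\begin{enumerate}
\item[i)] If $L$ is quadratic on $B_r$, and $r$ and the coefficients of $L$ are rational or computable in polynomial time, then $\ERM(L,r)$ is solvable in polynomial time.
\item[ii)] If $L$ is not quadratic on $B_r$, then $\ERM(L,r)$ is NP-hard under randomized reductions. If $L$ is also four times continuously differentiable, the reduction can be made deterministic.
\item[iii)] If $L$ is globally Lipschitz and not affine, then $\WD(L)$ is NP-hard under randomized reductions.
\end{enumerate}
\end{thm}

The source of the hardness is the symmetry condition itself. Listing an input with all labels but one has the effect of listing it with the remaining label and weight $-1$ (Lemma \ref{lem:signed}). With signed weights, Gaussian inputs can be weighted by a Hermite polynomial of degree three. The risk then becomes a linear functional, determined by the loss, of the restriction of a chosen cubic form to a $C$-dimensional subspace (Lemma \ref{lem:gauss}). This functional is not too small unless the loss is quadratic. We know nothing else about it, so we build a form whose restrictions approximate every cubic form in $C$ variables, at a scale determined by the clique number of a graph (Lemma \ref{lem:universal}).

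\begin{rem}
The hardness of $\ERM(L,r)$ persists on separable data. Replace the $j$th input $x_j$ by $((1-\delta)x_j,\delta e_j)$, where $e_j$ is a new coordinate vector. The data become linearly separable and the optimal value changes by $O(\delta)$. It also persists for the risk under uniform label noise of any fixed rate below $(C-1)/C$, which is a fixed increasing affine function of the clean risk.
\end{rem}

\subsection{Uniqueness among tractable and symmetric loss functions}

It remains to list the losses on the easy side.

\begin{prop}
\label{prop:quadratic}
Write $\mu=\frac1C\sum_kz_k$ and $u_k=z_k-\mu$. A symmetric loss that is invariant to permutations and quadratic on $\R^C$ has the form
\[
L(z,y)=c_0-c_1u_y+c_2\,\mu u_y+c_3\Big(u_y^2-\frac1C\sum_{k=1}^Cu_k^2\Big).
\]
If it is also non-increasing and non-trivial, then $L=c_0+c_1L_0$ with $c_1>0$.
\end{prop}

Together with the dichotomy, this removes convexity from the uniqueness theorem.

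\begin{thm}
\label{thm:unique}
Let $L$ be a locally Lipschitz, non-trivial, non-increasing symmetric loss that is invariant to permutations. Then either $L$ is the multi-class unhinged loss, up to a positive factor and an additive constant, or $\ERM(L,r)$ is NP-hard under randomized reductions for every sufficiently large $r$.
\end{thm}

Every convex function on $\R^C$ is locally Lipschitz, so the regularity assumption excludes none of the losses considered by \citet{LCG}. Monotonicity cannot be dropped, as the tractable loss $\mu u_y$ shows.

\subsection{Approximating the decrease in risk}

An additive error depends on the scale of the loss. A scale-free quantity is the best possible improvement over the zero classifier,
\[
\Delta(S)=L_S(0)-\min_{\|W\|\le r}L_S(W).
\]
The \emph{randomized exponential time hypothesis} asserts that no bounded-error randomized algorithm solves 3-SAT instances of length $n$ in time $2^{o(n)}$.

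\begin{thm}
\label{thm:eth}
Let $L$ be locally Lipschitz, symmetric and not quadratic on $B_r$, and let $\gamma\in(0,1]$. Under the randomized exponential time hypothesis, no bounded-error polynomial-time algorithm outputs a number in $[\gamma\Delta(S),\Delta(S)]$ for every training set $S$.
\end{thm}

\section{Local minima of symmetric loss functions}
\label{sec:landscape}

Convexity also guarantees that local minima are global. The next theorem shows how badly this fails for non-quadratic symmetric losses. It uses no complexity assumption and no regularity beyond continuity.

\begin{thm}
\label{thm:landscape}
Let $L$ be continuous, symmetric and not quadratic on $B_r$. For every $n\ge2$ there are a training set $S$ in dimension $d=O(n^2)$ and a ball $\mathcal B=\{W:\|W-W_0\|\le r\}$ on which $L_S$ has $2^n$ local minimizers with the following properties:
\begin{enumerate}
\item[i)] They lie in distinct connected components of one sublevel set of $L_S$ in $\mathcal B$.
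\item[ii)] Each of them, say $W$, satisfies
\[
0<L_S(W_0)-L_S(W)\le\frac1n\Big(L_S(W_0)-\min_{\mathcal B}L_S\Big).
\]
\end{enumerate}
If $L$ is three times continuously differentiable, one can take $W_0=0$ and $|S|=O(n^2)$.
\end{thm}

\begin{coro}
\label{cor:landscape}
Let $L$ be a continuous, non-trivial, non-increasing symmetric loss that is invariant to permutations. Suppose that, for every training set and every ball of weight matrices, all local minimizers of the empirical risk on the ball are global. Then $L$ is the multi-class unhinged loss, up to a positive factor and an additive constant.
\end{coro}

Convex losses are continuous and have no spurious local minima. The corollary therefore contains the theorem of \citet{LCG}. Some smoothness is needed to take $W_0=0$ in Theorem \ref{thm:landscape}: Example \ref{ex:connected} gives a loss that is NP-hard to minimize although all its sublevel sets in centered balls are connected.

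\section{Consequences for symmetrized loss functions}
\label{sec:examples}

The symmetrization of \citet{LCG} maps $L$ to $L(z,y)-\frac1C\sum_kL(z,k)$. The result is quadratic on $B_r$ exactly when all the differences $L(\cdot,y)-L(\cdot,k)$ are. Theorem \ref{thm:dichotomy} thus tells us which locally Lipschitz losses have a tractable symmetrization. The cross-entropy is one of them, because its differences are linear.

Let $s=s(z)$ be the softmax of $z$. Up to scaling, the mean absolute error (MAE) is $1-s_y$, and the normalized cross-entropy of \citet{Ma} is $\log s_y/\sum_k\log s_k$. The two losses introduced by \citet{LCG} are
\[
\mathrm{SGCE}=\frac1q\Big(\frac1C\sum_{k=1}^Cs_k^q-s_y^q\Big),\qquad
\alpha\text{-MAE}=(1-\alpha)L_0+\alpha C(1-s_y).
\]

\begin{coro}
\label{cor:examples}
Let $r>0$, $q\in(0,1]$ and $\alpha>0$.
\begin{enumerate}
\item[i)] For the MAE, SGCE, $\alpha$-MAE and the normalized cross-entropy, $\ERM(L,r)$ is NP-hard under deterministic reductions, and Theorem \ref{thm:landscape} holds with $W_0=0$. For the first three, $\WD(L)$ is NP-hard under randomized reductions.
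\item[ii)] Let $\tau>0$. For the unhinged loss with normalized scores, $L_0(z/\max\{\|z\|,\tau\},y)$, the problem $\WD(L)$ is NP-hard under randomized reductions, and so is $\ERM(L,r)$ when $r>\tau$.
\end{enumerate}
\end{coro}

The loss in ii) is the form of the unhinged loss used in the experiments of \citet{LCG}, with $\tau=10^{-5}$.

\section{Discussion of results}

The change in complexity is abrupt. For $\alpha$-MAE, the minimizer has a closed form at $\alpha=0$, and the problem is NP-hard at every $\alpha>0$. This is consistent with the unhinged solution being a good additive approximation when $\alpha$ is small.

Our statements concern the worst case over training sets for linear classifiers. They do not predict the behavior of deep networks on benchmark data, and they do not exclude noise-tolerant algorithms that do something other than minimize a fixed symmetric loss. The randomized reduction has large exponents, which we have not optimized. We do not know whether it can be made deterministic for all Lipschitz losses.

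\section{Conclusion}

We classified the locally Lipschitz symmetric losses by the complexity of training a norm-bounded linear classifier: the quadratic ones are easy and all the others are NP-hard. Under monotonicity and invariance to permutations, the multi-class unhinged loss is the only non-trivial one that avoids NP-hardness at every radius. It is also the only one without spurious local minima. Its uniqueness among convex symmetric losses is a special case of this second fact.

\appendix
\section{Proofs}
\label{sec:proofs}

Constants, including those in $O(\cdot)$, may depend on $L$, $C$ and $r$.

\subsection{Signed weights and cubic forms}

Replacing $L(z,y)$ by $L(z,y)-L(0,y)$ shifts $L_S$ by $L_S(0)$. This shift can be estimated by solving the problem on the one-point training sets $\{(0,y)\}$. In the hardness and local-minimum arguments we may therefore assume that
\[
L(0,y)=0\quad\text{for all }y,\qquad \sum_{k=1}^CL(z,k)=0\quad\text{for all }z.
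\]
When $L$ is not quadratic on $B_r$, fix a label $y_0$ such that $\ell=L(\cdot,y_0)$ is not quadratic on $B_r$. Fix also a rational $b\in(0,1)$ such that $\ell$ is not quadratic on $B_{b^2r}$. Such a $b$ exists, since otherwise $\ell$ would equal a single quadratic polynomial on all smaller balls, and hence on $B_r$ by continuity.

\begin{lem}
\label{lem:signed}
Given inputs $x_j$ and integers $n_j$, there is a list of at most $(C-1)\sum_j|n_j|$ examples whose total loss at every $W$ is $-\sum_jn_j\ell(Wx_j)$. Adding copies of $(0,y_0)$ does not change the total.
\end{lem}

\noindent\textbf{Proof:} If $n_j<0$, take $|n_j|$ copies of $(x_j,y_0)$. If $n_j>0$, take $n_j$ copies of $(x_j,k)$ for each $k\ne y_0$, and use $\sum_{k\ne y_0}L(z,k)=-\ell(z)$. $\blacksquare$

\medskip
A \emph{cubic form} is a homogeneous polynomial $f$ of degree three. We write $f[\cdot,\cdot,\cdot]$ for its symmetric trilinear form and $\|f\|=\max_{\|w\|\le1}|f(w)|$. The space of cubic forms on $\R^C$ is denoted by $\cP$, and the dual norm by $\|\cdot\|_*$. We use two classical results.
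\begin{itemize}
\item \citet{Banach}: $|f[w,w',w'']|\le\|f\|\,\|w\|\,\|w'\|\,\|w''\|$.
\item \citet{MS}: for a graph with edge set $E$ and clique number $\omega$, the maximum of $\sum_{ij\in E}a_ia_j$ over probability vectors $a$ is $\frac12(1-1/\omega)$.
\end{itemize}

Let $G$ be a graph with at least one edge and positive integer edge weights $c_{ij}$. For a probability vector $a$ on its vertices, put
\[
Q(a)=\sum_{ij\in E}c_{ij}^2a_ia_j,\qquad\theta(a)=\sqrt{\tfrac4{27}Q(a)} .
\]
For unit weights, the maximum of $\theta(a)$ is $\theta_\omega:=\sqrt{\frac2{27}(1-1/\omega)}$. We will need that, for $3\le k\le n$,
\begin{equation}
\label{eq:gap}
\theta_k\ge\frac29,\qquad\frac{\theta_{k-1}}{\theta_k}=\sqrt{1-\frac1{(k-1)^2}}\le1-\frac1{2n^2}.
\end{equation}
Let $w$ consist of one vector $w_i\in\R^C$ for each vertex and one vector $w_{ij}\in\R^C$ for each edge. For $\phi\in\cP$ define
\[
f_{G,\phi}(w)=\sum_{ij\in E}c_{ij}\,\phi[w_i,w_j,w_{ij}],\qquad a_i(w)=\frac{\|w_i\|^2}{\sum_j\|w_j\|^2}.
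\]
If all vertex vectors vanish, then $f_{G,\phi}(w)=0$, and we set $\theta(a(w))=0$.

\begin{lem}
\label{lem:lift}
\begin{enumerate}
\item[i)] $|f_{G,\phi}(w)|\le\theta(a(w))\,\|\phi\|\,\|w\|^3$.
\item[ii)] If $Q(a)>0$, there is a linear isometry $I_a$ from $\R^C$ to the space of $w$ such that $f_{G,\phi}(I_a\xi)=\theta(a)\phi(\xi)$ for all $\phi$ and $\xi$, and $a(I_a\xi)=a$ for $\xi\ne0$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:} Let $\sigma=\sum_i\|w_i\|^2>0$. Banach's inequality and Cauchy--Schwarz give
\[
|f_{G,\phi}(w)|\le\|\phi\|\sum_{ij\in E}c_{ij}\|w_i\|\|w_j\|\|w_{ij}\|\le\|\phi\|\sqrt{Q(a(w))}\;\sigma\sqrt{\|w\|^2-\sigma}.
\]
Since $\sigma\sqrt{\|w\|^2-\sigma}\le\sqrt{4/27}\,\|w\|^3$, this proves i). For ii), take $w_i=\sqrt{2a_i/3}\,\xi$ and $w_{ij}=c_{ij}\sqrt{a_ia_j/(3Q(a))}\,\xi$. $\blacksquare$

\medskip
From now on, $U$ denotes an $m\times C$ matrix with orthonormal columns, so that $f\circ U\in\cP$ for any cubic form $f$ on $\R^m$.

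\begin{lem}
\label{lem:universal}
Given an unweighted graph $G$ with clique number $\omega\ge2$ and an integer $1/\eta\ge2$, one can compute, in time polynomial in the size of $G$ and in $1/\eta$, a rational cubic form $f_G$ on some $\R^m$, $m\ge C$, with $\|f_G\|\le1$, such that every linear functional $M$ on $\cP$ satisfies
\[
(1-\eta)\,\theta_\omega\|M\|_*\le\max_UM(f_G\circ U)\le(1+\eta)\,\theta_\omega\|M\|_* .
\]
\end{lem}

\noindent\textbf{Proof:} The dimension of $\cP$ is fixed. We can therefore list polynomially many rational forms, on a grid of coefficients, such that every form of norm at most $1$ is within $\eta/2$ of one of them. Estimate their norms within $\eta/4$ by evaluation on a grid in the unit ball, and keep those whose estimate is at most $1+3\eta/4$. The resulting set $\mathcal N$ consists of forms of norm at most $1+\eta$, and every form of norm at most $1$ is within $\eta$ of $\mathcal N$.

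Give each $\phi\in\mathcal N$ its own block of variables $w^\phi$ and put
\[
f_G(w)=\sum_{\phi\in\mathcal N}f_{G,\phi}(w^\phi).
\]
Since $\sum_\phi\|w^\phi\|^3\le\|w\|^3$, Lemma \ref{lem:lift} i) gives $\|f_G\|\le(1+\eta)\theta_\omega\le1$. The upper bound follows from $\|f_G\circ U\|\le\|f_G\|$.

For the lower bound, choose $\phi\in\mathcal N$ within $\eta$ of a unit form at which $M$ attains its norm. Then $M(\phi)\ge(1-\eta)\|M\|_*$. Choose $a$ with $\theta(a)=\theta_\omega$, and let $U$ be the isometry $I_a$ into the block of $\phi$. Then $f_G\circ U=\theta_\omega\phi$. $\blacksquare$

\subsection{The reduction for Lipschitz loss functions}

In this subsection $L$ is globally $\Lambda$-Lipschitz and not quadratic on $B_r$. This covers both of our problems. For $\ERM(L,r)$, compose $L$ with the projection onto $B_r$. This preserves symmetry and does not change $L_S(W)$ when $\|W\|\le r$. For $\WD(L)$, a globally Lipschitz loss that is quadratic on every ball is affine, so a suitable $r$ exists.

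Let $g$ and $\xi$ be standard Gaussian vectors in $\R^m$ and $\R^C$, with $m\ge C$. For a cubic form $f$, define the Hermite polynomial
\[
H_f(g)=f(g)-3\sum_if[e_i,e_i,g].
\]
The sum is the same in every orthonormal basis $(e_i)$. Write $W=(v,V)$ with $v\in\R^C$ and $V\in\R^{C\times m}$. For $h\in(0,1]$ and $A\in\R^{C\times C}$, put
\[
F_f(W)=\E\big[\ell(bv+hVg)H_f(g)\big],\qquad
M_{v,A}(\phi)=\E\big[\ell(bv+hA\xi)H_\phi(\xi)\big]\quad(\phi\in\cP).
\]
Every $V$ can be written as $AU^T$ with $\|A\|=\|V\|$: let the span of the columns of $U$ contain the rows of $V$, and take $A=VU$.

\begin{lem}
\label{lem:gauss}
\begin{enumerate}
\item[i)] $F_f(v,AU^T)=M_{v,A}(f\circ U)$, and $\|M_{v,A}\|_*=O(\|(v,A)\|)$ uniformly in $h$.
\item[ii)] There is $\beta>0$ such that, for all sufficiently small $h$,
\[
\kappa_h:=\max_{\|(v,A)\|\le r}\|M_{v,A}\|_*\ge\beta h^3 .
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:} i) Extend the columns of $U$ to an orthonormal basis $e_1,\dots,e_m$. Write $g=U\xi+g_\perp$, where $\xi=U^Tg$ is independent of $g_\perp$. Terms that are odd in $g_\perp$ have mean zero, so
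\[
\E[H_f(g)\mid\xi]=f(U\xi)+3\sum_{i>C}f[e_i,e_i,U\xi]-3\sum_{i\le m}f[e_i,e_i,U\xi]=H_{f\circ U}(\xi).
\]
This proves the identity. The bound follows from $|\ell(z)|\le\Lambda\|z\|$ and $|H_\phi(\xi)|\le\|\phi\|(\|\xi\|^3+3C\|\xi\|)$.

ii) There are a unit vector $u$ and a smooth function $\chi$ supported in $B_{b^2r}$ with $\int\ell\,\partial_u^3\chi\ne0$. Otherwise, by polarization, all third distributional derivatives of $\ell$ would vanish in the interior of that ball, and $\ell$ would be quadratic on it.

Put $\rho=r\sqrt{1-b^2}$ and $A=\rho ue_1^T$. For $z$ in the support of $\chi$ we have $\|(z/b,A)\|\le r$. The function
\[
\Psi(\tau)=\int\chi(z)\ell(z+\tau u)\,dz=\int\chi(z-\tau u)\ell(z)\,dz
\]
is smooth, each of its derivatives grows at most linearly, and $\Psi'''(0)=-\int\ell\,\partial_u^3\chi\ne0$. Take $\phi(\xi)=\xi_1^3$, which has norm $1$ and satisfies $H_\phi(\xi)=\xi_1^3-3\xi_1$. Three Gaussian integrations by parts give
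\[
\int\chi(z)M_{z/b,A}(\phi)\,dz=\E\big[(\xi_1^3-3\xi_1)\Psi(h\rho\xi_1)\big]=(h\rho)^3\,\E\Psi'''(h\rho\xi_1).
\]
The left side is at most $\kappa_h\int|\chi|$ in absolute value. The last expectation tends to $\Psi'''(0)$ as $h\to0$, by dominated convergence. $\blacksquare$

\medskip
The functionals $M_{v,A}$ do not depend on $m$ or on $f$. This will let us compare two instances without knowing anything more about the loss. We first realize $F_f$ by a training set.

\begin{lem}
\label{lem:sample}
There are a constant $J_0$ and a randomized algorithm with the following property. Its input is a rational cubic form $f$ on $\R^m$ with $\|f\|\le1$ and an integer $J\ge\max\{m,J_0\}$. It runs in time polynomial in $J$ and the size of $f$, and outputs a training set $S$. With $h=J^{-2}$, and with probability at least $0.9$,
\[
\big|J^6L_S(W)+F_f(W)\big|\le J^{-14}\qquad\text{whenever }\|W\|\le J^{14}.
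\]
\end{lem}

\noindent\textbf{Proof:} Let $\Phi_W(g)=\ell(bv+hVg)H_f(g)$, with $\|W\|\le J^{14}$. Banach's inequality gives $|H_f(g)|\le\|g\|^3+3m\|g\|$ and $\|\nabla H_f(g)\|\le3\|g\|^2+3m$. Hence
\begin{equation}
\label{eq:lip}
|\Phi_W(g)-\Phi_W(g')|\le10\Lambda J^{15}\,(1+\|g\|+\|g'\|)^3\,\|g-g'\|.
\end{equation}
By tabulating polynomially many Gaussian quantiles to $O(\log J)$ bits, we can sample in polynomial time a rational vector $\tilde g\in[-J,J]^m$ that admits a coupling with $g$ such that $\E\|g-\tilde g\|^2\le J^{-80}$. We have $\|\tilde g\|\le J^{3/2}$, so \eqref{eq:lip} and Cauchy--Schwarz give
\[
|\E\Phi_W(\tilde g)-F_f(W)|=O(J^{15+9/2-40})=O(J^{-20}).
\]

Draw $N=J^{70}$ independent copies $\tilde g_j$ and put $x_j=(b,h\tilde g_j)$. Then $\|x_j\|^2\le b^2+1/J\le1$ for large $J$. We have $|H_f(\tilde g_j)|=O(J^{9/2})$ and $|\ell(Wx_j)|\le\Lambda J^{14}$. Thus $\Phi_W(\tilde g_j)$ is bounded by $O(J^{19})$ and is $O(J^5)$-Lipschitz in $W$.

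The ball $\|W\|\le J^{14}$ has dimension $C(m+1)$, so it has a $J^{-20}$-net of size $\exp(O(J\log J))$. At each point of the net, Hoeffding's inequality bounds the probability that the average of the $\Phi_W(\tilde g_j)$ deviates from its mean by more than $J^{-15}$ by $2\exp(-\Omega(J^2))$. Therefore, for large $J$ and with probability at least $0.9$,
\[
\sup_{\|W\|\le J^{14}}\Big|\frac1N\sum_j\Phi_W(\tilde g_j)-F_f(W)\Big|=O(J^{-15}).
\]

Let $D=J^{30}$ and let $n_j$ be an integer nearest to $DH_f(\tilde g_j)$. Replacing $H_f(\tilde g_j)$ by $n_j/D$ adds an error $O(J^{-16})$. Lemma \ref{lem:signed} turns the pairs $(x_j,n_j)$ into $O(NDJ^{9/2})$ examples, which we pad with copies of $(0,y_0)$ to exactly $NDJ^6$ examples. Then
\[
J^6L_S(W)=-\frac1{ND}\sum_jn_j\ell(Wx_j),
\]
and the total error is at most $J^{-14}$ once $J_0$ is large enough. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:dichotomy} (all but the deterministic reduction):} In case i), $L_S$ is an explicit quadratic polynomial on the ball $\|W\|\le r$. The minimum of a quadratic polynomial, convex or not, over a Euclidean ball can be approximated within $\varepsilon$ in polynomial time \citep{Vavasis,Ye}.

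We treat ii) and iii) together. Let $G$ be a graph with $n$ vertices and at least one edge, and let $3\le k\le n$. It is NP-hard to decide whether the clique number $\omega$ of $G$ is at least $k$. Put $\eta=1/(20n^2)$. Apply Lemma \ref{lem:universal} to $G$ and to the complete graph $K_k$, and let $f_{\rm ref}=(1-5\eta)f_{K_k}$. Let $J$ be the maximum of $n$, the numbers of variables of the two forms, and a sufficiently large constant. Put $h=J^{-2}$.

In case ii), let $\pi(\rho)=0$ for $\rho\le r$ and $\pi(\rho)=+\infty$ otherwise. In case iii), let $\pi(\rho)=J^{-7}\rho^2$ and $\lambda=J^{-13}$. Define
\[
X(f)=\sup_W\big\{F_f(W)-\pi(\|W\|)\big\}.
\]
For $\|f\|\le1$, let $S$ be given by Lemma \ref{lem:sample}. Then $-J^6$ times the optimal value of the training problem on $S$ is within $J^{-14}$ of $X(f)$. Indeed, both optimizations may be restricted to $\|W\|\le J^{14}$. This is clear in case ii). In case iii), both objectives vanish at $W=0$, and the bounds $|L_S(W)|\le\Lambda\|W\|$ and $|F_f(W)|=O(\|W\|)$ show that the penalty dominates outside this ball. Solving two training problems with $\varepsilon=J^{-20}$ therefore gives both $X(f_G)$ and $X(f_{\rm ref})$ within $2J^{-14}$, with probability at least $0.8$.

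For $t\ge0$, put
\[
\cV(t)=\sup_{v,A}\big\{t\,\|M_{v,A}\|_*-\pi(\|(v,A)\|)\big\}.
\]
This function is finite, convex and non-decreasing, and $\cV(0)=0$. By Lemma \ref{lem:gauss} ii),
\[
\cV(1/10)\ge\tfrac1{10}\beta J^{-6}-r^2J^{-7}\ge\tfrac1{20}\beta J^{-6}.
\]
Convexity then gives
\begin{equation}
\label{eq:slope}
\cV(t')-\cV(t)\ge\tfrac12\beta J^{-6}(t'-t)\qquad\text{for }t'\ge t\ge1/10.
\end{equation}
Write $V=AU^T$ and maximize first over $U$. Lemmas \ref{lem:gauss} i) and \ref{lem:universal} yield
\[
\cV((1-\eta)\theta_\omega)\le X(f_G)\le\cV((1+\eta)\theta_\omega),\qquad
\cV((1-6\eta)\theta_k)\le X(f_{\rm ref})\le\cV((1-4\eta)\theta_k).
\]
If $\omega\ge k$, then $X(f_G)\ge\cV((1-\eta)\theta_k)$. If $\omega<k$, then \eqref{eq:gap} gives $\theta_\omega\le(1-10\eta)\theta_k$, so that $X(f_G)\le\cV((1-9\eta)\theta_k)$.

Note that $(1-9\eta)\theta_k\ge1/10$ and $3\eta\theta_k\ge J^{-2}/30$. By \eqref{eq:slope}, the difference $X(f_G)-X(f_{\rm ref})$ is at least $\beta J^{-8}/60$ in the first case and at most $-\beta J^{-8}/60$ in the second. Its sign can be read from our estimates, and it decides whether $\omega\ge k$. $\blacksquare$

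\medskip
\noindent\textbf{Proof of Theorem \ref{thm:eth}:} For a square matrix $B$, let $\|B\|_{2\to4}=\max_{\|w\|\le1}\|Bw\|_4$. \citet[Theorems 2.5 and 9.4]{Barak} show that approximating this norm within any constant factor in polynomial time would solve 3-SAT in subexponential time. We reduce that task to estimating $\Delta(S)$.

Rescale a non-zero rational $n\times n$ matrix $B$ so that its largest entry has absolute value $1/n$. Then $1/n\le\|B\|_{2\to4}\le1$. Consider the cubic form
\[
f(w',w)=\sum_iw'_i\,(Bw)_i^2,
\]
with $C-1$ further variables on which it does not depend. Maximizing first over $w'$ gives $\|f\|=\sqrt{4/27}\,\|B\|_{2\to4}^2$, which lies in $[1/(3n^2),1]$.

For any cubic form $f$ with $C-1$ unused variables, we claim that
\begin{equation}
\label{eq:const}
c\,\kappa_h\|f\|\le\max_{\|W\|\le r}F_f(W)\le\kappa_h\|f\|,
\end{equation}
where $c>0$ depends only on $C$. The upper bound follows from Lemma \ref{lem:gauss} i). For the lower bound, the forms $\langle u,\cdot\rangle^3$ span $\cP$. By equivalence of norms, every functional $M$ therefore has a unit vector $u$ with $M(\langle u,\cdot\rangle^3)\ge c\|M\|_*$. Let $U$ send $u$ to a unit maximizer of $f$, and send $u^\perp$ onto the unused variables. Then $f\circ U=\|f\|\langle u,\cdot\rangle^3$. Taking for $M$ a functional $M_{v,A}$ that attains $\kappa_h$ proves the claim.

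Apply Lemma \ref{lem:sample} to $f$ and to the form $w_1^3$ on the same space, with the same $J$, equal to $2n+C$ plus a large constant. In both cases $J^6\Delta(S)$ is within $J^{-14}$ of the maximum in \eqref{eq:const}, which is $\Omega(J^{-8})$. Constant-factor estimates of the two values $\Delta(S)$ thus give constant-factor estimates of $\kappa_h\|f\|$ and of $\kappa_h$. Their ratio gives $\|f\|$, and hence $\|B\|_{2\to4}$, within a constant factor. After the usual amplification, the resulting algorithm for 3-SAT has bounded error, which contradicts the hypothesis. $\blacksquare$

\subsection{Finite differences and local minima}

We return to the normalized loss, without the projection onto $B_r$. The next lemma replaces Gaussian weights by finite differences.

\begin{lem}
\label{lem:differences}
Let $L$ be continuous, symmetric and not quadratic on $B_r$. There is $\kappa>0$ such that the following holds for every weighted graph $G$. Consider matrices $W$ made of the columns $w=((w_i),(w_{ij}))$ and at most $C+1$ other columns. There are a ball $\mathcal B=\{W:\|W-W_0\|\le r\}$ and a function $P$ on $\mathcal B$ such that:
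\begin{enumerate}
\item[i)] $P(W)\le\kappa\,\theta(a(w))$. Whenever $Q(a)>0$, equality holds at some $W\in\mathcal B$ with $a(w)=a$.
\item[ii)] For every $\delta>0$ there are a training set $S$ and $\Gamma>0$ with $L_S(W_0)=0$ and $|\Gamma L_S+P|\le\delta$ on $\mathcal B$.
\end{enumerate}
If $L$ is three times continuously differentiable, then $W_0=0$ and $|S|=4C\sum c_{ij}$. If it is four times continuously differentiable and the weights are $1$, then $S$ and $\Gamma$ are computable in time polynomial in the size of $G$ and $1/\delta$, and $\Gamma$ is polynomially bounded.
\end{lem}

\noindent\textbf{Proof:} Suppose first that $L$ is three times continuously differentiable. Let $W=(v,w)$, $W_0=0$ and $\phi_v(\xi)=D^3\ell(bv)[\xi,\xi,\xi]$. Define
\[
P(W)=f_{G,\phi_v}(w),\qquad\kappa=\max_{\|v\|\le r}\|\phi_v\|\,(r^2-\|v\|^2)^{3/2}.
\]
By the choice of $b$, we have $\kappa>0$. The inequality in i) follows from Lemma \ref{lem:lift} i). For equality, take $v$ attaining $\kappa$, a unit vector $\xi$ with $\phi_v(\xi)=\|\phi_v\|$, and $w=\sqrt{r^2-\|v\|^2}\,I_a\xi$.

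For rational $h>0$ with $b^2+3h^2\le1$, put
\begin{equation}
\label{eq:fd}
P_h(W)=\frac1{(2h)^3}\sum_{ij\in E}c_{ij}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\ell\big(bv+h(\sigma_1w_i+\sigma_2w_j+\sigma_3w_{ij})\big).
\end{equation}
Each argument of $\ell$ equals $Wx$ for a rational $x$ with $\|x\|\le1$. Four signs are positive and four are negative, so the construction of Lemma \ref{lem:signed} gives a set $S$ of $4C\sum c_{ij}$ examples with $\Gamma L_S=-P_h$, where $\Gamma=|S|/(2h)^3$. The inner sum in \eqref{eq:fd}, divided by $(2h)^3$, is the average over $t\in[-1,1]^3$ of
\[
D^3\ell\big(bv+h(t_1w_i+t_2w_j+t_3w_{ij})\big)[w_i,w_j,w_{ij}].
\]
Thus $P_h\to P$ uniformly on $\mathcal B$ as $h\to0$. With four continuous derivatives the error is $O(h\sum c_{ij})$, which gives the last assertion.

Now let $L$ be only continuous. Add a $C\times C$ block $Z$, so that $W=(v,Z,w)$, and take $W_0=(0,Z_0,0)$ with $Z_0=2rI$. Every $Z$ occurring in $\mathcal B$ is invertible. For a smooth probability density $\psi$ supported in $B_\rho$, the function
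\[
\ell_Z(z)=\int\psi(s)\ell(z+Zs)\,ds=\frac1{|\det Z|}\int\psi\big(Z^{-1}(z'-z)\big)\ell(z')\,dz'
\]
is smooth in $(z,Z)$. As $\rho\to0$, $\ell_{Z_0}$ converges to $\ell$ uniformly on $B_{b^2r}$. Quadratic polynomials form a closed subspace, so we can fix $\rho<\sqrt{1-b^2}$ such that $\ell_{Z_0}$ is not quadratic on this ball.

Repeat the argument above with $\phi_{v,Z}(\xi)=D^3\ell_Z(bv)[\xi,\xi,\xi]$ and
\[
\kappa=\max\|\phi_{v,Z}\|\,\big(r^2-\|v\|^2-\|Z-Z_0\|^2\big)^{3/2}>0,
\]
the maximum being over $\|v\|^2+\|Z-Z_0\|^2\le r^2$. Use $\ell_Z$ in place of $\ell$ in \eqref{eq:fd}, and fix a rational $h$ with $b^2+\rho^2+3h^2\le1$ and $|P_h-P|\le\delta/2$. By uniform continuity, the integral defining $\ell_Z$ can be replaced by a finite sum, with rational nodes $s\in B_\rho$ and rational weights, at a further cost of at most $\delta/2$ on $\mathcal B$. The corresponding inputs have norm at most $1$. Clearing denominators and applying Lemma \ref{lem:signed} gives $S$ and $\Gamma$. In both constructions the alternating sums vanish when $w=0$, so $L_S(W_0)=0$. $\blacksquare$

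\medskip
\noindent\textbf{Proof of Theorem \ref{thm:dichotomy} (the deterministic reduction):} For a graph with unit weights and clique number $\omega$, Lemma \ref{lem:differences} gives $\max P=\kappa\theta_\omega$. One instance of $\ERM(L,r)$ of polynomial size thus determines $\kappa\theta_\omega$ within $\kappa/(100n^2)$. Do this for $G$ and for $K_k$. By \eqref{eq:gap}, we have $\omega\ge k$ if and only if the first estimate is at least $1-1/(4n^2)$ times the second. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:landscape}:} Take $n$ groups of four vertices. Inside each group put two disjoint edges, and join all pairs of vertices from different groups. Give these edges weight $1$. Add one more edge, on two new vertices, with weight $2n$. The numbers of vertices and edges, and the total weight, are $O(n^2)$.

Choosing one of the two edges in each group gives $2^n$ cliques $T$ of size $k=2n$. Let $a^T$ be uniform on $T$. All these points have the same value $\theta^*=\theta(a^T)>0$, and $Q(a^T)<1/2$. The uniform vector on the heavy edge has $Q=n^2$. Hence
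\begin{equation}
\label{eq:poor}
\theta^*<\frac1{\sqrt2\,n}\max_a\theta(a).
\end{equation}

Each $a^T$ is a strict local maximizer of $Q$ on the simplex. To see this, note that $\partial_iQ(a^T)=(k-1)/k$ for $i\in T$. A vertex $i\notin T$ is non-adjacent to at least two vertices of $T$, so $\partial_iQ(a^T)\le(k-2)/k$. For a feasible displacement $\zeta$, put $\nu=\sum_{i\notin T}\zeta_i\ge0$. Then
\[
Q(a^T+\zeta)-Q(a^T)\le-\frac\nu k+\frac12\Big(\nu^2-\sum_{i\in T}\zeta_i^2\Big)+4n^2\nu\|\zeta\|_1,
\]
which is negative for all small $\zeta\ne0$. We can therefore choose disjoint closed neighborhoods $N_T$ of the points $a^T$ in the simplex, and a number $\theta'\in[0,\theta^*)$, such that $\theta\le\theta^*$ on $N_T$ and $\theta\le\theta'$ on its relative boundary.

Apply Lemma \ref{lem:differences} with $\delta<\kappa(\theta^*-\theta')/2$, and put $\tilde P=-\Gamma L_S$. The set
\[
\mathcal Z=\{W\in\mathcal B:\tilde P(W)\ge\kappa(\theta^*+\theta')/2\}
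\]
is a compact sublevel set of $L_S$. On $\mathcal Z$ we have $P>\kappa\theta'\ge0$. So $a(w)$ is defined and continuous on $\mathcal Z$, and it avoids the boundary of every $N_T$. The sets $\mathcal Z_T=\{W\in\mathcal Z:a(w)\in N_T\}$ are therefore disjoint, and both open and closed in $\mathcal Z$. They are non-empty by the equality case of Lemma \ref{lem:differences} i).

Let $W_T$ maximize $\tilde P$ on $\mathcal Z_T$. A point of $\mathcal B$ close to $W_T$ with a larger value of $\tilde P$ would belong to $\mathcal Z$, and hence to $\mathcal Z_T$, which is impossible. So $W_T$ is a local minimizer of $L_S$ on $\mathcal B$, and i) holds. Finally,
\[
\tilde P(W_0)=0<\tilde P(W_T)\le\kappa\theta^*+\delta,\qquad\max_{\mathcal B}\tilde P\ge\kappa\max_a\theta(a)-\delta .
\]
By \eqref{eq:poor}, these inequalities give ii) when $\delta$ is small enough. The statement for smooth losses follows from the corresponding part of Lemma \ref{lem:differences}. $\blacksquare$

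\begin{ex}
\label{ex:connected}
Let $C=2$ and $L(z,1)=-L(z,2)=z_2|z_2|-z_1|z_1|$. This loss is continuously differentiable, symmetric, non-increasing and invariant to permutations. It is not quadratic on any $B_r$, so $\ERM(L,r)$ is NP-hard under randomized reductions.

If $W$ has rows $w^1$ and $w^2$, then $L_S(W)=R(w^1)+R(-w^2)$ for an odd function $R$ that is positively homogeneous of degree two. Let $w^*$ minimize $R$ on the unit sphere, so that $R(w^*)\le0$. With the directions of the rows and $\|W\|$ fixed, $L_S$ is affine in $\|w^1\|^2$. We can thus move all the squared norm into one row without increasing $L_S$. We can then move it into the other row, pointed in its optimal direction, and if necessary back into the first row in the direction $w^*$. Scaling up gives a non-increasing path from $W$ to the matrix with rows $rw^*$ and $0$. Every sublevel set of $L_S$ in the ball $\|W\|\le r$ is therefore connected.
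\end{ex}

\subsection{Uniqueness and the examples}

\noindent\textbf{Proof of Proposition \ref{prop:quadratic}:} The polynomial $L(\cdot,y)$ is invariant under permutations of the coordinates other than $y$. It is therefore a linear combination of
\[
1,\quad u_y,\quad\mu,\quad u_y^2,\quad\mu u_y,\quad\mu^2,\quad\textstyle\sum_ku_k^2 .
\]
By invariance to permutations, the same coefficients can be used for every $y$. By symmetry, $L$ differs from $L(z,y)-\frac1C\sum_kL(z,k)$ by a constant. Since $\sum_ku_k=0$, this gives the stated form. Differentiating,
\[
\frac{\partial L(z,y)}{\partial z_y}=-c_1\Big(1-\frac1C\Big)+c_2\Big(1-\frac1C\Big)\mu+\Big(\frac{c_2}C+2c_3\Big(1-\frac2C\Big)\Big)u_y .
\]
The pair $(\mu,u_y)$ takes every value in $\R^2$. If the derivative is never positive, then $c_2=0$, $(C-2)c_3=0$ and $c_1\ge0$. For $C=2$, the term multiplying $c_3$ is identically zero. Hence $L=c_0+c_1L_0$, and $c_1>0$ if $L$ is non-trivial. $\blacksquare$

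\medskip
\noindent\textbf{Proof of Theorem \ref{thm:unique} and Corollary \ref{cor:landscape}:} If $L$ is quadratic on every $B_r$, it is quadratic on $\R^C$, and Proposition \ref{prop:quadratic} applies. Otherwise, $L$ fails to be quadratic on $B_r$ for all large $r$. Theorem \ref{thm:dichotomy} ii) then gives hardness, and Theorem \ref{thm:landscape} gives local minimizers that are not global. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:examples}:} Each loss in i) is symmetric and real-analytic, and is the sum of a linear function and a bounded non-constant function. If it were quadratic on a ball, it would be quadratic everywhere by analyticity. Its bounded part would then be a bounded polynomial, hence constant, a contradiction. The first three losses are globally Lipschitz because $\nabla s_k^q=q\,s_k^q\,(e_k-s)$ is bounded.

The loss in ii) is the composition of $L_0/\tau$ with the projection onto $B_\tau$, so it is symmetric and globally Lipschitz. It is linear on $B_\tau$ and not linear on any larger ball. Hence it is not quadratic on any larger ball. Theorems \ref{thm:dichotomy} and \ref{thm:landscape} now give all the claims. $\blacksquare$

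\end{document}
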